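# Online Reinforcement Learning in Periodic MDP with a Slipping Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning in a periodic Markov decision process (MDP) whose clock is hidden and unreliable. After each step, with probability $\varepsilon$ and without notice, the phase is redrawn, possibly together with the periodic regime itself. The learner competes with the best controller that knows the model and tracks the clock from its observations. We propose an algorithm, P-REPLAY, whose regret over $T$ steps is $T^{2/3}$ times a polynomial in the size of the model, $1/\varepsilon$ and $\log T$. It requires that the state space can be crossed between typical slips. It needs no observability, rank or separation condition on the hidden phases. The main tool is that periodicity lets an experiment be performed twice at the same unknown phase. We also prove that no polynomial bound can have a smaller exponent than $2/3$, and that the condition on the slip rate can be relaxed by at most a logarithmic factor.

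## I. Introduction

In reinforcement learning (RL), an agent learns to control an unknown MDP from the transitions and rewards that it observes. Many environments change quickly but cyclically. Aniket and Chattopadhyay [1] model them as periodic MDPs. They append the phase $t \bmod N$ to the state and obtain $\tilde O(\sqrt T)$ regret in the resulting augmented MDP (AMDP).

This reduction assumes that the agent's clock agrees with the environment's forever. A single unannounced loss of synchronization attaches every stored estimate to the wrong phase. When such slips recur, even an agent that knows the model has to keep inferring the phase, and its best actions may be ones taken only for information. We ask whether this optimal behaviour can be learned from polynomially many interactions.

Results on non-stationary RL do not answer the question. The bounds in [2] and [3] depend on the number or total size of the changes, and become linear in $T$ when there are $\varepsilon T$ slips. The entropy-rate bound for bandits in [4] is also linear, since its comparator sees the hidden variable. The authors of [5] learn unknown periods in bandits, but with a perfect clock.

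A slipping clock makes the problem partially observable. The authors of [6], [7] obtain $\tilde O(T^{2/3})$ regret under full-rank conditions, and those of [8] obtain $\tilde O(\sqrt T)$ when the observation model is known. The polynomial bounds in [9] and [10] require the hidden states to be revealed or separated by the observations. Such conditions fail or degenerate when neighbouring phases look alike. Without them, episodic latent MDPs with $M$ hidden values need a number of samples exponential in $M$ [11], and an exponential number suffices [12]. Even for latent bandits with announced episodes of length $H$, the bound in [13] contains a term $\mathrm{poly}(M,H)^{\min(M,H)}$. To our knowledge, no bound polynomial in all parameters was available for the model studied here, even with one observable state.

Our contributions are as follows.

- In Section III, we give an algorithm with regret $(MSA\,\varepsilon^{-1}\log T)^{O(1)}\,T^{2/3}$ against the optimal phase-tracking controller. It uses a single trajectory, and it never has to detect a slip or identify a phase.
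- In Section IV, we show that the exponent $2/3$ is optimal among polynomial bounds. We also show that polynomial learning is impossible once the expected number of slips per period is superlogarithmic.

Several ingredients have earlier sources. Repeated observations of one hidden component are used to identify mixtures in [14]. Growing a spanning library of experiments comes from automata learning [15]. Determinant-maximizing bases come from [16], and are used in [17] to learn sequence models with conditional queries, which are not available here. Our lower bound combines moment matching, as in [18], with the costly-information argument of [19].

## II. Problem Formulation

There are $S$ observable states, $A$ actions and at most $M$ hidden values. Rewards lie in $\{0,1\}$. A model $\theta=(\sigma,\mu,P)$ consists of:

- a permutation $\sigma$ of the hidden values with $\sigma^N=\mathrm{id}$;
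- a $\sigma$-invariant distribution $\mu$ on the hidden values;
- kernels $P_z(r,s'\mid s,a)$ for the reward and the next state.

At time $t$ the agent sees $s_t$, plays $a_t$, and observes $(r_t,s_{t+1})\sim P_{z_t}(\cdot\mid s_t,a_t)$. Then, independently of everything else, a *slip* occurs with probability $\varepsilon>0$. After a slip, $z_{t+1}$ is drawn afresh from $\mu$. Otherwise $z_{t+1}=\sigma z_t$. Initially $z_1\sim\mu$. Neither the hidden values nor the slips are observed. We write $\lambda=1-\varepsilon$.

If $\sigma$ is a single cycle of length $N$, this is the periodic MDP of [1] with a phase that is occasionally redrawn uniformly. In general each cycle of $\sigma$ is a periodic *regime*, and a slip redraws both regime and phase.

Let $V_T^*$ be the largest expected $T$-step reward of a history-dependent policy that knows $\theta$. The regret is
$$\Delta(T)=V_T^*-\mathbb E\sum_{t=1}^T r_t .$$

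The role of the diameter is played by the following notion.

**Definition (navigator).** A navigator with time $D$ is a family of known policies, one for each target state $s$ and each residue $i$ modulo $N$. The policies may be randomized and history-dependent. An *attempt* runs the policy for at most $D$ steps. It stops successfully as soon as the state is $s$ and the elapsed time is positive and congruent to $i$. In the absence of slips, an attempt must succeed with probability at least $3/4$ from every state and hidden value.

Necessarily $D\ge N$, and for bandits $D=N$. A navigator also exists whenever the AMDP of every regime has diameter at most $D_{aug}$, which is the setting of [1]. To see this, run UCRL2 on the pairs (state, elapsed time mod $N$), with reward $1$ at the target and $0$ elsewhere. The optimal gain is at least $1/(D_{aug}+1)$. By [2, Theorem 2], the regret after $t$ steps is at most $34D_{aug}SN\sqrt{At\log(4t)}$ with probability at least $3/4$. Hence the target is visited twice within $D=\tilde O(D_{aug}^4S^2N^2A)$ steps.

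The learner knows $S,A,M,N,\varepsilon,T$ and a navigator. It does not know $\sigma$, $\mu$ or $P$. Let $\mathcal M$ be the set of models for which the navigator is valid. We write $\theta$ for the true model and $\vartheta$ for a generic one. Quantities without a superscript refer to $\theta$, unless stated otherwise.

## III. Algorithm for a Slipping Clock

Throughout this section $\varepsilon D\le 1/10$ and $T\ge3$. Set
$$\eta=T^{-1/3},\qquad k=\lceil\log_2T\rceil,\qquad L=N\Big\lceil\frac{4\log T}{\varepsilon N}\Big\rceil,\qquad \ell=2L+D .$$
Then $\lambda^D\ge 9/10$ and $\lambda^L\le T^{-4}$.

### A. Paths and features

A *path* is a sequence $w=(s_1,a_1,r_1,s_2,\dots,s_{h+1})$. Its length is $|w|=h\ge0$ and its *type* is $(s_1,h,s_{h+1})$. Let $p(w)$ be the probability of its outcomes, given its initial state and its actions, when $z_1\sim\mu$. Define
$$x_w(z)=\lambda^h\prod_{t=1}^hP_{\sigma^{t-1}z}(r_t,s_{t+1}\mid s_t,a_t),\qquad m(w)=\sum_z\mu(z)x_w(z).$$
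Thus $m(w)$ is the probability of the same outcomes with no slip after any step. We call $x_w$ the *feature* of $w$.

We extend $x$ and $m$ linearly to formal real combinations $c$ of paths. Combinations are multiplied by concatenation, and a product of paths with mismatched endpoints is zero. Let $|c|_\infty$ be the largest absolute coefficient of $c$, and let
$$\|c\|_\vartheta^2=\sum_z\mu^\vartheta(z)\,x^\vartheta_c(z)^2 .$$
If all paths in $c$ have type $(s,h,s')$ and all paths in $c'$ start at $s'$, then in every model
$$x_{cc'}(z)=x_c(z)\,x_{c'}(\sigma^hz).\tag{1}$$

For a deterministic history-dependent policy $\pi$, let $\mathcal W(\pi,s,h)$ be the set of paths of length $h$ from $s$ whose actions follow $\pi$. Their features sum to $\lambda^h\le1$ at every $z$.

### B. Refresh step

The agent cannot reset the clock, but it can imitate a reset by weighting. A *refresh to $s$* first plays a fixed action for $L$ steps. It then makes navigation attempts to $s$ until one succeeds, choosing the residues so that the whole refresh lasts a multiple of $N$ steps. If the attempts take $\tau$ steps in total, the *weight* of the refresh is $\lambda^{-\tau}$. A *truncated* refresh gives up after $k$ failed attempts and then has weight $0$.

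### C. Tests and confidence set

The algorithm keeps a library $\Pi$ of deterministic $L$-step policies. Let $\mathcal L$ be the set of paths of length at most $L$ that follow some policy in $\Pi$. Let $\mathcal L^+$ consist of these paths and their one-step extensions of length at most $L$.

A *probe* follows some $\pi\in\Pi$ for $h\le L$ steps, except that its last action may be replaced by a specified action. Every path in $\mathcal L^+$ follows a probe. A *script* consists of an initial state $s$, two probes, and one of two modes.

- **Direct:** run the first probe and then the second.
- **Replay:** run the first probe, of length $h$. Make one navigation attempt to $s$ with residue $-h$. If it succeeds, run the second probe.

The second probe starts with an empty history. Each script is padded to length $\ell$ with a fixed action. For a script $\omega$, let $\omega(w)$ be the product of the probabilities it gives to the actions in $w$, with $\omega(w)=0$ if $w$ has the wrong initial state.

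A *test* is a script $\omega$ together with a position $j\in\{0,\dots,\ell-1\}$. One *trial* of the test proceeds as follows.

1. Make up to $k$ attempts, with residue $0$, to reach the initial state of $\omega$.
2. Run the first $j$ steps of $\omega$, obtaining a path $u$.
3. Perform a truncated refresh to the last state of $u$. Let $W$ be its weight.
4. Resume $\omega$ as if uninterrupted, obtaining a path $v$ of length $\ell-j$.

If step 1 or step 3 fails, the trial ends with $W=0$.

Fix a finite set $\mathcal N\subset\mathcal M$ and a map $\vartheta\mapsto\bar\vartheta\in\mathcal N$ such that the $\ell$-step laws of $\vartheta$ and $\bar\vartheta$ are within total variation $1/T$, for every policy and initial state. Placing a grid on the entries of $\mu$ and $P$, for each $\sigma$, gives $\log|\mathcal N|=O(MS^2A\log(MS\ell T))$. Set
$$J=1+3LS^2Mk,\qquad B=2S\big(J(L+1)(A+1)\big)^2,$$
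$$\zeta=\frac{\varepsilon\eta}{64\ell^2B},\qquad n=\big\lceil9\zeta^{-2}\log(2T^2|\mathcal N|^2)\big\rceil .$$
A library of at most $J$ policies has at most $B$ scripts.

For $\vartheta_1,\vartheta_2\in\mathcal N$, let $E=\{v:p^{\vartheta_2}(v)>p^{\vartheta_1}(v)\}$ and
$$\psi_{\vartheta_1,\vartheta_2}(u,v)=\mathbf 1\{v\in E\}-\sum_{v'\in E}\omega(v'\mid u)\,p^{\vartheta_1}(v'),$$
where $v'$ ranges over continuations of $u$ of length $\ell-j$. A model $\vartheta$ *passes* the test if, for every $\vartheta_2\in\mathcal N$, the average of $W\psi_{\bar\vartheta,\vartheta_2}$ over $n$ trials is at most $2\zeta$. This is a weighted form of the Scheffé test [20]. The confidence set $\Theta$ consists of the models in $\mathcal M$ that have passed all tests so far.

### D. P-REPLAY algorithm

The library grows until it can express every policy in all plausible models at once. Put $\xi=12MS^2\sqrt\eta$.

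**Definition (represented policy).** A deterministic $L$-step policy $\pi$ is *represented* if each path $w$ following $\pi$ can be assigned a combination $c_w$ of paths in $\mathcal L$ of the same type as $w$, with the following properties. For $|w|=0$, $c_w=w$. For $w=ue$ with $|e|=1$, write $d_w=c_ue-c_w$. Then for all $s$, all $1\le h\le L$ and all $\vartheta\in\Theta$,
$$\sum_{w\in\mathcal W(\pi,s,h)}|c_w|_\infty\le2MS,\qquad\sum_{w\in\mathcal W(\pi,s,h)}\|d_w\|_\vartheta\le\xi .\tag{2}$$

**Algorithm 1: P-REPLAY**

Initialize $\Pi$ with one arbitrary policy. In each episode:

1. Run $n$ trials of every test of the current library that has not yet been run.
2. Update $\Theta$.
3. If $|\Pi|<J$ and some deterministic $L$-step policy is not represented, add it to $\Pi$ and begin a new episode.
4. Otherwise choose any $\hat\theta\in\Theta$ and follow its optimal controller for the remaining time. If $\Theta$ is empty, act arbitrarily.

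The optimal controller of a model runs that model's Bayes filter, started from its $\mu$, and acts by finite-horizon dynamic programming on beliefs. After an observation of probability zero, it resets its belief to $\mu$.

### E. Analysis

**Theorem 1.** There is a universal constant $C$ such that, if $\varepsilon D\le1/10$, then for every $\theta\in\mathcal M$ and $T\ge3$ the regret of P-REPLAY satisfies
$$\Delta(T)\le\Big(\frac{MSA\log T}{\varepsilon}\Big)^{C}\,T^{2/3}.$$

*Proof.* See Appendix A.

The period and the navigation time do not appear because $N\le D\le1/(10\varepsilon)$.

The replay scripts are what make the bound polynomial. Suppose that a combination $d$ of paths has feature zero in the true model. Performing $d$ twice, a whole number of periods apart, measures a positively weighted sum of the squares $x_d(z)^2$. A competing model can match this measurement only if its own feature of $d$ is nearly zero. Linear relations among the true features therefore transfer to all plausible models. Since the true features lie in $\mathbb R^M$, the library soon stops growing.

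## IV. Limits of Learning: Exponent and Slip Rate

**Theorem 2.** There is a universal constant $C$ with the following property. Let $K\ge2$, $N\ge1$ and $N2^{CK}\le T\le2^{K^2}$. There is a family of models with
$$\varepsilon=\tfrac1{20},\qquad D=N,\qquad M=N2^K+1,\qquad S=25K^2,\qquad A\le2^{CK},$$
on which every algorithm has worst-case regret at least
$$N^{-2}\,2^{-CK}\min\{T,\ e^{N/150}\,T^{2/3}\}.$$

*Proof.* See Appendix B.

Letting $K\to\infty$ gives two consequences. In both, $MSA/\varepsilon=T^{o(1)}$.

- Take $N=2$ and $T=2^{K^2}$. The hypothesis of Theorem 1 holds, and the regret is at least $T^{2/3-o(1)}$. So the exponent $2/3$ cannot be lowered, whatever the polynomial factor.
- Take $N\le K^2$ with $N/K\to\infty$, and $T=\lfloor e^{N/50}\rfloor$. The regret is at least $T^{1-o(1)}$. So if $\varepsilon D$ may exceed $\log(MSA)$ by an unbounded factor, no polynomial bound holds with any exponent below $1$.

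## V. Conclusion

The optimal controller of a periodic MDP with a slipping clock can be learned with polynomial regret, however similar the hidden phases are, and $2/3$ is the best exponent for such a guarantee. The result is statistical. P-REPLAY is not computationally efficient, and the degree of the polynomial is large and has not been optimized. We have assumed that the slip rate is known and that a slip forgets the old phase. An unknown rate and small local slips remain open. So does the best exponent for a single regime, since Theorem 2 uses several.

## References

[1] A. Aniket and A. Chattopadhyay, "Online reinforcement learning in periodic MDP," arXiv:2303.09629, 2023.

[2] T. Jaksch, R. Ortner and P. Auer, "Near-optimal regret bounds for reinforcement learning," *JMLR*, 2010.

[3] W. C. Cheung, D. Simchi-Levi and R. Zhu, "Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism," *ICML*, 2020.

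[4] S. Min and D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[5] N. Chen, C. Wang and L. Wang, "Learning and optimization with seasonal patterns," arXiv:2005.08088, 2020.

[6] X. Zhou, Y. Xiong, N. Chen and X. Gao, "Regime switching bandits," *NeurIPS*, 2021.

[7] Y. Xiong, N. Chen, X. Gao and X. Zhou, "Sublinear regret for learning POMDPs," *Production and Operations Management*, 2022.

[8] A. Russo, A. M. Metelli and M. Restelli, "Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models," *AISTATS*, 2025.

[9] Q. Liu, A. Chung, C. Szepesvári and C. Jin, "When is partially observable reinforcement learning not scary?" *COLT*, 2022.

[10] F. Chen, C. Daskalakis, N. Golowich and A. Rakhlin, "Near-optimal learning and planning in separated latent MDPs," *COLT*, 2024.

[11] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor, "RL for latent MDPs: Regret guarantees and a lower bound," *NeurIPS*, 2021.

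[12] J. Kwon, S. Mannor, C. Caramanis and Y. Efroni, "RL in latent MDPs is tractable: Online guarantees via off-policy evaluation," *NeurIPS*, 2024.

[13] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor, "Tractable optimality in episodic latent MABs," *NeurIPS*, 2022.

[14] R. Vandermeulen and C. Scott, "An operator theoretic approach to nonparametric mixture models," *Annals of Statistics*, 2019.

[15] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio, "Learning functions represented as multiplicity automata," *JACM*, 2000.

[16] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *JCSS*, 2008.

[17] A. Liu and A. Moitra, "Model stealing for any low-rank language model," *STOC*, 2025.

[18] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor, "Reward-mixing MDPs with few latent contexts are learnable," *ICML*, 2023.

[19] F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai, "Lower bounds for learning in revealing POMDPs," *ICML*, 2023.

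[20] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[21] D. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.

## Appendix A: Proof of Theorem 1

Parts A and B show that plausible models have accurate slip-free probabilities on the scripts. Part C bounds the number of episodes. Part D extends the accuracy to all policies, Part E converts it into rewards, and Part F concludes.

Exploration lasts at most
$$T_0=B\ell n(2kD+L+\ell)\le(MSA\,\varepsilon^{-1}\log T)^{O(1)}\,T^{2/3}$$
steps. The theorem is trivial if $T_0\ge T$, so assume $T_0<T$. Then $n,M,J+1,L$ and $1/\varepsilon$ are all at most $T$, and $\zeta\ge\zeta^2\ge9/T$.

### A. The refresh step

**Lemma 3.** Consider an untruncated refresh in any model of $\mathcal M$, started from any state and any hidden value $z$. Let $z_{\rm end}$ be the hidden value for the first step after it. Then
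$$\mathbb E\big[\lambda^{-\tau}\mathbf 1\{z_{\rm end}=\cdot\}\big]=c\,\mu+\lambda^L\delta_z\quad\text{for some }c\in[\tfrac12,2].$$
Moreover $\mathbb E\tau\le\frac32D$ and $\mathbb E\lambda^{-2\tau}\le3$. Truncation removes expected weight at most $2/T$, and the truncated weight is at most $2T^{1/6}$.

*Proof.* With slips, each attempt succeeds with conditional probability at least $\frac34\lambda^D>\frac23$. Hence $\mathbb E\tau\le\frac32D$ and
$$\mathbb E\lambda^{-2\tau}\le\sum_{i\ge1}3^{1-i}(10/9)^{2i}<3.$$
The weight removed by truncation is at most $\sum_{i>k}3^{1-i}(10/9)^i\le2^{1-k}\le 2/T$. The truncated weight is at most $(10/9)^k\le2^{k/6}\le2T^{1/6}$.

Now split according to the last slip. Condition on the refresh up to its step $i$, on a slip after that step, and on the new value $z'\sim\mu$. A continuation that ends at step $L+\tau$ without further slips has probability $\lambda^{L+\tau-i}$ times its probability in the slip-free dynamics. Multiplying by the weight leaves the factor $\lambda^{L-i}$, which does not depend on the continuation.

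In the slip-free dynamics the refresh ends almost surely, so the continuations have total probability one for every $z'$. Since $N$ divides $L+\tau$, we have $z_{\rm end}=\sigma^{-i}z'$, which has law $\mu$. Each such term is therefore a multiple of $\mu$.

By the same computation, the event of no slip contributes $\lambda^L\delta_z$. Finally, $c+\lambda^L=\mathbb E\lambda^{-\tau}\in[1,\sqrt3]$. ∎

### B. Validity of the confidence set

**Lemma 4.** With probability at least $1-1/T$, after every update we have $\theta\in\Theta$, and every $\vartheta\in\Theta$ satisfies
$$\sum_{\omega}\sum_{|w|\le\ell}\omega(w)\,|m^\vartheta(w)-m(w)|\le\eta,\tag{3}$$
where $\omega$ ranges over the scripts of the current library.

*Proof.* Fix a trial of a test $(\omega,j)$ and condition on its past. By Lemma 3, there is a measure $\nu$ on prefixes $u$, of total mass at most $2$, such that for every $|\psi|\le1$,
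$$\Big|\mathbb E[W\psi]-\sum_u\nu(u)\sum_v\omega(v\mid u)p(v)\psi(u,v)\Big|\le\frac3T .$$
Step 1 of the trial succeeds with probability at least $2/3$. A slip follows its last step with probability $\varepsilon$, and then $u$ has law $\omega(u)p(u)$. Since $c\ge1/2$ in Lemma 3, we get $\nu(u)\ge\frac\varepsilon4\,\omega(u)p(u)$.

It follows that the conditional mean of $W\psi_{\bar\theta,\vartheta_2}$ is at most $5/T\le\zeta$ for every $\vartheta_2$. For $\psi_{\bar\vartheta,\bar\theta}$, the set $E$ attains the total variation distance between $\bar\theta$ and $\bar\vartheta$ after every prefix. So the conditional mean of $W\psi_{\bar\vartheta,\bar\theta}$ is at least
$$\frac\varepsilon8\sum_{u,v}\omega(uv)\,p(u)\,|p(v)-p^\vartheta(v)|-\frac9T .$$

Freedman's inequality [21] states that a sum of $n$ martingale differences, bounded by $b$ and with conditional variances at most $V$, exceeds $n\zeta$ in absolute value with probability at most $2\exp(-n\zeta^2/(2V+2b\zeta/3))$. Here $V=3$ and $b=4T^{1/6}\le4/\zeta$, so this probability is at most $2e^{-n\zeta^2/9}$. Take a union bound over at most $T$ tests and $|\mathcal N|^2$ pairs. With probability at least $1-1/T$, every empirical average is within $\zeta$ of the average of its conditional means.

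On this event $\theta$ passes all tests, and every $\vartheta$ that passes satisfies
$$\sum_{|u|=j,\ |v|=i}\omega(uv)\,p(u)\,|p(v)-p^\vartheta(v)|\le\frac{32\zeta}\varepsilon\tag{4}$$
for $i=\ell-j$. Marginalizing gives (4) for all smaller $i$.

It remains to pass from $p$ to $m$. For functions on paths, define $(f*f')(w)=\sum_{uv=w}f(u)f'(v)$. The unit $\mathbf 1$ of this product is the indicator of length zero. On paths of positive length let
$$g=(\varepsilon/\lambda)\,m,\qquad q=\varepsilon p,$$
and on paths of length zero let $g=0$ and $q=1$. Thus $q(w)$ is the probability of $w$ with a slip after its last step, and $g(w)$ is the probability that this is also the first slip.

Splitting at the first slip, or at the last slip before the final one, gives $q=\mathbf 1+g*q=\mathbf 1+q*g$. Hence $g-g^\vartheta=(\mathbf 1-g)*(q-q^\vartheta)*(\mathbf 1-g^\vartheta)$, that is,
$$m-m^\vartheta=\lambda\,(\mathbf 1-g)*(p-p^\vartheta)*(\mathbf 1-g^\vartheta).$$

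Take absolute values and sum against $\omega$. The first factor satisfies $|\mathbf 1-g|\le p$. Under any policy, the last factor has total absolute mass at most $1+\sum_{h\ge1}\varepsilon\lambda^{h-1}=2$. There are at most $\ell^2$ pairs $(j,i)$ with $i\ge1$, so by (4) each script contributes at most $64\ell^2\zeta/\varepsilon=\eta/B$. ∎

From now on we work on the event of Lemma 4. Let $c,c'$ be supported on $\mathcal L^+$, with all paths in $c$ of the same length. Each path in $cc'$ has a unique factorization and follows a direct script. So (3) gives, for $\vartheta\in\Theta$,
$$|m^\vartheta(cc')-m(cc')|\le\eta\,|c|_\infty|c'|_\infty .\tag{5}$$
Taking $c'$ to be the sum of the paths of length zero gives the corresponding bound for $c$ alone.

### C. Bounding the number of episodes

**Lemma 5 (replay).** If $d$ is a combination of paths in $\mathcal L^+$ of a single type, then for every $\vartheta\in\Theta$,
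$$\|d\|_\vartheta^2\le2\|d\|_\theta^2+2\eta\,|d|_\infty^2 .$$

*Proof.* Let the type be $(s,h,s')$. Let $\beta$ be the sum of the successful navigation paths from $s'$ to $s$ with residue $-h$, each weighted by the navigator's action probabilities. In every model of $\mathcal M$, we have $\frac12\le\frac34\lambda^D\le x_\beta\le1$.

Each path $b$ in $\beta$ has $h+|b|\equiv0\pmod N$. Therefore (1) gives, in every model,
$$m(d\beta d)=\sum_z\mu(z)\,x_d(z)^2\,x_\beta(\sigma^hz).$$
Each path in $d\beta d$ has a unique factorization and follows a replay script. By (3),
$$\tfrac12\|d\|_\vartheta^2\le m^\vartheta(d\beta d)\le m(d\beta d)+\eta|d|_\infty^2\le\|d\|_\theta^2+\eta|d|_\infty^2 .\qquad∎$$

**Lemma 6.** When exploration ends, every deterministic $L$-step policy is represented.

*Proof.* Regard the true features as vectors in $\mathbb R^M$, padded with zeros if necessary. For each type $\chi$ of length between $1$ and $L$, define the compact set
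$$\mathcal K_\chi=\{x_c+y:\ c\text{ supported on paths of }\mathcal L\text{ of type }\chi,\ |c|_\infty\le1,\ \|y\|_\infty\le\sqrt\eta\}.$$
Choose vectors $b_i=x_{c_i}+y_i\in\mathcal K_\chi$, $i=1,\dots,M$, that maximize $|\det(b_1,\dots,b_M)|$. Call the maximum $Q_\chi$. It is at least $\eta^{M/2}$, so the $b_i$ form a basis. For a path $w$ of type $\chi$, write $x_w=\sum_i\alpha_i(w)b_i$.

Call $\pi$ *redundant* if, for all $\chi$ and $i$, the sum of $|\alpha_i(w)|$ over the paths $w$ of type $\chi$ that follow $\pi$ is at most $2$.

*A redundant policy is represented.* For $|w|\ge1$, set $c_w=\sum_i\alpha_i(w)c_i$ and $n_w=\sum_i|\alpha_i(w)|$. For $|w|=0$, set $c_w=w$ and $n_w=1$. Then
$$|c_w|_\infty\le n_w,\qquad\|x_w-x_{c_w}\|_\infty\le\sqrt\eta\,n_w,\qquad\sum_{w\in\mathcal W(\pi,s,h)}n_w\le2MS .$$
For $w=ue$ we have $d_w=(c_u-u)e+(w-c_w)$. By (1), $\|d_w\|_\theta\le\sqrt\eta\,(n_u+n_w)$. Also $d_w$ is supported on $\mathcal L^+$, has a single type, and satisfies $|d_w|_\infty\le n_u+n_w$. Lemma 5 gives
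$$\|d_w\|_\vartheta\le2\sqrt\eta\,(n_u+n_w)\qquad\text{for all }\vartheta\in\Theta.$$
Each $u$ has $2S$ one-step extensions that follow $\pi$. So the sum of $n_u+n_w$ over $\mathcal W(\pi,s,h)$ is at most $6MS^2$, which proves (2).

*Few policies are added.* Every added policy is thus non-redundant, say at $(\chi,i)$. After the addition, $\mathcal K_\chi$ contains $\sum_w\operatorname{sign}(\alpha_i(w))x_w$, where the sum is over the paths of type $\chi$ that follow this policy. Its $i$-th coordinate in the old basis exceeds $2$. Substituting it for $b_i$ shows that $Q_\chi$ more than doubles. No $Q_\chi$ ever decreases.

Vectors in $\mathcal K_\chi$ have entries bounded by $|\Pi|+1$. Hence, as long as $|\Pi|\le J+1\le T$,
$$\eta^{M/2}\le Q_\chi\le\big(M(T+1)\big)^M\le T^{3M}\eta^{M/2}.$$
There are $LS^2$ types, so at most $3LS^2Mk=J-1$ non-redundant policies can be added. In particular, if the library reaches size $J$, then every policy is redundant and hence represented. ∎

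### D. Accuracy for all policies

The residuals in (2) are of order $\sqrt\eta$. Expanding on both sides of each step makes them enter only through products, so the final error is of order $\eta$.

**Lemma 7.** When exploration ends, for every $\vartheta\in\Theta$, every deterministic $\pi$, every $s$ and every $h\le L$,
$$\sum_{w\in\mathcal W(\pi,s,h)}|m^\vartheta(w)-m(w)|\le\Gamma:=302\,L^2M^2S^4\,\eta .$$

*Proof.* Let $F=\sum_wf(w)\,w$, where $w$ ranges over $\mathcal W(\pi,s,h)$ and $|f|\le1$. It suffices to bound $|m^\vartheta(F)-m(F)|$. Using a representation of $\pi$, define $\hat F=\sum_wf(w)c_w$. For a prefix $u$, define $F_u=\sum_vf(uv)\,v$. Telescoping along each path gives the formal identity
$$F=\hat F+\sum_{j=1}^h\ \sum_{u\in\mathcal W(\pi,s,j)}d_uF_u .\tag{6}$$
In every model, $|x_{F_u}|\le1$ pointwise. So (1) and (2) give
$$|\hat F|_\infty\le2MS,\qquad\|F-\hat F\|_\vartheta\le L\xi\quad(\vartheta\in\Theta).\tag{7}$$

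Each $F_u$ has the same form as $F$, for the continuation of $\pi$ after $u$. That policy is also represented, by Lemma 6. Hence there is $\hat F_u$, supported on $\mathcal L$, for which (7) holds. Rewrite (6) as
$$F=G+\sum_{j,u}d_u(F_u-\hat F_u),\qquad G=\hat F+\sum_{j,u}d_u\hat F_u .$$
By (1), the Cauchy–Schwarz inequality and the invariance of $\mu^\vartheta$,
$$|m^\vartheta(F-G)|\le\sum_{j,u}\|d_u\|_\vartheta\,\|F_u-\hat F_u\|_\vartheta\le L^2\xi^2 .$$
This also holds for $\theta$, since $\theta\in\Theta$.

By (2), $\sum_u|d_u|_\infty\le6MS^2$ for each $j$. Therefore (5) gives
$$|m^\vartheta(G)-m(G)|\le2MS\,(1+6LMS^2)\,\eta\le14LM^2S^3\eta .$$
Adding $2L^2\xi^2=288L^2M^2S^4\eta$ proves the lemma. ∎

### E. From path probabilities to rewards

Fix a model in $\mathcal M$ and its optimal controller for some horizon at most $T$. In this part, quantities without a superscript refer to that model. Let $v_t$ be its optimal $t$-step value when the hidden value has law $\mu$, maximized over the initial state.

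For a history $u$ after which $t$ steps remain, let $U(u)$ be the controller's expected remaining reward if the hidden value is redrawn from $\mu$ after $u$. The controller is not told of the redraw.

**Lemma 8.** We have $v_t-2L/\varepsilon\le U(u)\le v_t$.

*Proof.* The upper bound is the definition of $v_t$. From any hidden value and state, any policy earns at most $1/\varepsilon$ in expectation up to the first slip, and at most $v_t$ afterwards. Define its *shortfall* as $v_t+1/\varepsilon$ minus its expected $t$-step reward. The shortfall lies in $[0,2T]$.

Let $\pi^*$ and $s^*$ attain $v_t$. The shortfall of $\pi^*$ from $s^*$ has $\mu$-average $1/\varepsilon$. From any hidden value and state, perform an untruncated refresh to $s^*$ and then run $\pi^*$ until time is up. Since weights are at least one, Lemma 3 shows that the unweighted law of $z_{\rm end}$ is dominated by $2\mu+\lambda^L\delta_z$. The shortfall of this policy is therefore at most
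$$L+\tfrac32D+2/\varepsilon+2T\lambda^L\le2L .$$

Consequently, the optimal controller's shortfall, averaged over its own belief, is at most $2L$. Every belief it holds dominates $\varepsilon\mu$, because a slip may just have occurred. Shortfalls are nonnegative, so their $\mu$-average is at most $2L/\varepsilon$. ∎

**Lemma 9.** Suppose that a second model has slip-free probabilities within $\Gamma$ of the first, in the sense of Lemma 7. Let $U'(u)$ be defined like $U(u)$, with the same controller running in the second model. Then for all $u$,
$$|U(u)-U'(u)|\le\mathcal E:=5TL^2\Gamma+4 .$$

*Proof.* Let $R(v)$ be the total reward on a path $v$. Splitting at the first slip gives
$$U(u)=\sum_{h=1}^t\sum_{|v|=h}g(v)\,[R(v)+U(uv)]+\sum_{|v|=t}m(v)R(v),$$
where $v$ follows the controller after $u$. The same identity holds for $U',g',m'$.

Let $\Gamma_h=\sum_{|v|=h}|m(v)-m'(v)|$. Then $\Gamma_h\le\Gamma$ for $h\le L$, and $\Gamma_h\le2T^{-4}$ otherwise. For each $h$, both $g$ and $g'$ have total mass $\varepsilon\lambda^{h-1}$. So in the terms that multiply $g-g'$ we may subtract the constant $v_{t-h}$ from $U(uv)$. By Lemma 8,
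$$|U(u)-U'(u)|\le\sum_vg'(v)\,|U(uv)-U'(uv)|+\sum_{h=1}^t\Gamma_h\Big[\frac\varepsilon\lambda\Big(h+\frac{2L}\varepsilon\Big)+h\Big].$$
The bracket is at most $2h+3L$, so the last sum is at most $5L^2\Gamma+10T^{-2}$. Since $\sum_vg'(v)\le1$, induction on $t$ finishes the proof. ∎

### F. Completing the proof

Suppose that exploration ends with $t\ge T-T_0$ steps left, on the event of Lemma 4. Let $v_t$ and $\hat v_t$ refer to $\theta$ and $\hat\theta$. Running the optimal controller of $\theta$ in $\hat\theta$, Lemmas 7 and 9 give $\hat v_t\ge v_t-\mathcal E$.

The algorithm now runs the controller of $\hat\theta$ in $\theta$. Suppose that the first slip comes after $j$ further steps. By Lemmas 8 and 9, the expected reward after that slip is at least $\hat v_t-j-2L/\varepsilon-\mathcal E$. This holds trivially if $j\ge t$.

We have $\mathbb Ej=1/\varepsilon$ and $V_T^*\le v_t+T_0$. The failure event of Lemma 4 contributes at most $1$. Hence
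$$\Delta(T)\le T_0+2\mathcal E+3L/\varepsilon+1 .$$
Since $\eta=T^{-1/3}$, each term is at most $(MSA\,\varepsilon^{-1}\log T)^{O(1)}T^{2/3}$. ∎

## Appendix B: Proof of Theorem 2

### A. The family of models

Let $\varepsilon=1/20$, $\kappa=1/100$ and $A_0=34\cdot2^K$. The states $1,\dots,S$ form a cycle, and the initial state is $1$. There are two kinds of action.

- Each of $A_0$ *work* actions moves to the next state of the cycle. It pays $(1+y)/2$, where $y\in\{\pm1\}$ has mean $b(z,s,a)$.
- Each of $S$ *jump* actions moves to its designated state and pays $0$. For jumps we set $b=y=0$.

Repeating a jump gives a navigator with $D=N$. In the *null model*, $b\equiv0$.

The other models are indexed by $\delta\in(0,1)$ and a secret sequence of work actions $a^*=(a_1^*,\dots,a_K^*)$. One hidden value is fixed by $\sigma$, has mass $1-\delta$, and has $b=0$. The remaining mass is uniform on the pairs $(u,i)\in\{\pm1\}^K\times\mathbb Z_N$, with $\sigma(u,i)=(u,i+1)$.

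Put $u_{K+1}=u_1\cdots u_K$. The value $b((u,i),s,a)$ is zero except in the following cases, both of which require $i\equiv s\pmod N$.

- For $s\le K$ and $a=a_s^*$, it equals $\kappa u_s$.
- For $s=K+1$, it equals $\kappa u_{K+1}$ for the first work action and $-\kappa u_{K+1}$ for the second.

Any $K$ of the signs $u_1,\dots,u_{K+1}$ are independent and uniform.

Consider a controller that always works and plays $a_s^*$ in each state $s\le K$. In state $K+1$ it plays the first work action if the last $K$ observed signs have product $1$, and the second otherwise. The sign it then receives has mean $\delta\lambda^K\kappa^{K+1}/N$, because a slip within these $K+1$ steps makes the contribution zero. Its other signs have mean zero. For $T\ge S$, therefore,
$$V_T^*\ge\frac T2+\frac{\gamma\delta T}4,\qquad\gamma=\frac{\lambda^K\kappa^{K+1}}{NS}.\tag{8}$$

### B. Bounding the information

Let $Y_t$ be the conditional mean of $b(z_t,s_t,a_t)$ in model $a^*$, given the observed history and $a_t$. Let $\Lambda_t$ be the likelihood ratio of the first $t$ steps in model $a^*$ against the null model. Splitting at the last redraw of the hidden value gives
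$$Y_t=\sum_{j=0}^{t-1}\varepsilon_j\lambda^j\,\frac{\Lambda_{t-j-1}}{\Lambda_{t-1}}\ \mathbb E_{z\sim\mu}\Big[b_t\prod_{i=t-j}^{t-1}(1+y_ib_i)\Big].$$
Here $b_i=b(\sigma^{i-t+j}z,s_i,a_i)$, and $\varepsilon_j=\varepsilon$ except that $\varepsilon_{t-1}=1$.

All one-step likelihood ratios lie in $[1-\kappa,1+\kappa]$, and $\lambda(1+\kappa)/(1-\kappa)\le\rho:=0.97$. So the $j$-th term is at most $\delta\kappa\rho^j$ in absolute value. In particular $|Y_t|\le\delta$. Also $|Y_t|\le\kappa$ by definition.

The $j$-th term vanishes unless the sign involved in $b_t$ occurs earlier in the window $[t-j,t]$, or all $K+1$ signs occur in that window.

- In the first case, a state is visited twice, a multiple of $N$ steps apart. Then either $j\ge S$, or $j\ge N$ and a jump occurs in $[t-j,t-1]$.
- In the second case, the window contains all $K$ pairs $(s,a_s^*)$. For a fixed history, this holds for at most $\binom{j+1}K$ secrets.

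Let $G$ be the number of jumps, and let $\operatorname{avg}$ denote the uniform average over secrets. For every history,
$$\operatorname{avg}\sum_{t=1}^T|Y_t|\le\delta\Big[T\sum_{j\ge S}\rho^j+G\sum_{j\ge N}j\rho^j+\frac T{A_0^K}\sum_{j\ge0}\binom{j+1}K\rho^j\Big].$$
We have $\rho^S\le2^{-K^2}$. The middle sum is $O(e^{-N/50})$. The last sum equals $\rho^{K-1}(1-\rho)^{-K-1}\le34^{K+1}$. Since $T\le2^{K^2}$, the bracket is $O(1+e^{-N/50}G)$.

### C. Completing the proof

Let $R$ be the worst-case regret of a given algorithm on the family, and put $Z=1+e^{-N/50}R$. In the null model the regret is $\mathbb E_0G/2$, so $\mathbb E_0G\le2R$. Hence, for a universal constant $C_1\ge1$,
$$\operatorname{avg}\ \mathbb E_0\sum_t|Y_t|\le C_1\delta Z .$$
By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a^*})=-\tfrac12\,\mathbb E_0\sum_t\log(1-Y_t^2)\le\delta\,\mathbb E_0\sum_t|Y_t| .$$
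Choose $\delta=\gamma/(8\sqrt{C_1Z})$. Pinsker's and Jensen's inequalities give $\operatorname{avg}\mathrm{TV}(\mathbb P_0,\mathbb P_{a^*})\le\gamma/8$.

In model $a^*$, the algorithm earns at most $T/2+\frac12\mathbb E_{a^*}\sum_tY_t$ in expectation, and $|\sum_tY_t|\le\delta T$. Changing measure to the null model, its average reward is at most
$$\frac T2+\frac{C_1\delta Z}2+\frac{\gamma\delta T}8 .$$
Comparing with (8),
$$R\ge\delta\,\big(\gamma T/8-C_1Z/2\big).$$

Since $1/\gamma\le N2^{O(K)}$, a large enough $C$ in the hypothesis ensures $\gamma T\ge16C_1$, and hence also $T\ge S$. There are two cases.

If $C_1Z\ge\gamma T/8$, then $R\ge Z-1\ge\gamma T/(16C_1)$.

Otherwise $R\ge\gamma\delta T/16=\gamma^2T/(128\sqrt{C_1Z})$. When $Z\le2$, this gives $R=\Omega(\gamma^2T)$. When $Z>2$, we have $Z\le2e^{-N/50}R$, which gives $R^3=\Omega(\gamma^4e^{N/50}T^2)$.

In all cases $R=\Omega\big(\gamma^2\min\{T,\ e^{N/150}T^{2/3}\}\big)$, which proves the theorem. ∎
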